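# When can a sparse PCA decomposition stop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a covariance matrix with variances at most one, we ask when it is a sum of sparse rank-one factors plus a residual whose coefficients are all below a noise level $\epsilon$. This is the stopping rule for sparse PCA proposed by d'Aspremont, El Ghaoui, Jordan and Lanckriet. We show that if the largest eigenvalue is at most $\Lambda\ge 1/\epsilon$, the worst-case cardinality of the factors is $\Lambda^{\Theta(1/\sqrt\epsilon)}$, independently of the size $n$ of the matrix. Such factors can be computed in polynomial time. The largest eigenvalue can be replaced by the robust eigenvalue that is dual to the semidefinite relaxation of sparse PCA, provided the latter is evaluated at noise level $\Lambda^{-\Theta(1/\sqrt\epsilon)}$, and this threshold is also sharp. The reason for the threshold is that the perturbed matrix in the dual problem need not be a covariance matrix. Requiring it to be one can raise the optimal value by a factor $n^{1-o(1)}$.

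## 1. Introduction

Principal component analysis (PCA) writes a covariance matrix as a sum of rank-one factors, and ends when the residual is zero. Sparse PCA asks in addition that each factor involve few variables. A zero residual is then too much to hope for: the matrix of ones, for instance, is not a sum of sparse factors [21].

D'Aspremont, El Ghaoui, Jordan and Lanckriet [1] proposed a way around this. They observed that the dual of their semidefinite relaxation, DSPCA, minimizes the largest eigenvalue over componentwise bounded perturbations of the matrix. This led them to treat small coefficients as noise, and to stop extracting factors once every coefficient of the residual is below the noise level [1, §§3–4]. They expected this to happen in practice. The rule raises a question that comes before any choice of algorithm and that, to our knowledge, has not been studied: *for which covariance matrices, and with how many variables per factor, can it be met at all?*

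Worst-case guarantees for sparse PCA mostly concern a single factor [8, 10, 17], and work on deflation concerns how to remove a factor once it is found [20]. Exact sums of $k$-sparse factors are the matrices of factor width at most $k$ [7]. Blekherman, Dey, Molinaro and Sun [6] showed that the dual of this cone stays at constant relative Frobenius distance from the semidefinite cone, even when $k$ is a small constant fraction of $n$. Related qualitative questions appear in coarse geometry, under the names property A and operator norm localization [3, 22], and, for convolution matrices, in Fourier transference [14]. We know of no earlier dimension-free bound on the cardinality for general covariance matrices.

In this paper we give such a bound and show that its exponent is optimal up to a constant. We also identify a semidefinite program whose value determines the required cardinality up to a polynomial. It is the robust eigenvalue problem of [1] with one more constraint, namely that the perturbed matrix remain positive semidefinite. Finally, we determine how much the noise must be reduced before DSPCA itself gives the same guarantee.

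Several of our tools are borrowed. The upper bound uses the graph of large correlations, as in Iakovidis and Pensia [17], polynomial filters, as in [2, 12], a discrete form of IMS localization [9], and Blackwell's approachability argument [5]. The lower bounds use bases defined by binary quadratic forms [11], arranged in chains as in the clock construction of [19], together with an uncertainty principle [13]. One of them also uses the graphs of Arzhantseva, Guentner and Špakula [3].

Section 2 formulates the decomposition problem and states the worst-case bound. Section 3 relates the problem to the robust eigenvalue. Section 4 describes the algorithm and proves the upper bounds. Section 5 constructs the examples that prove the lower bounds.

### Notation

We write $\mathbf{Card}(x)$ for the number of nonzero coefficients of $x$. For matrices, $\langle X,Y\rangle=\mathbf{Tr}(X^TY)$, $\|X\|_1=\sum_{ij}|X_{ij}|$ and $\|X\|_\infty=\max_{ij}|X_{ij}|$. The Frobenius and spectral norms are $\|X\|_F$ and $\|X\|_2$, and $X_S$ is the principal submatrix indexed by $S$. We let $\mathcal C$ be the set of matrices $A\succeq0$, of any size $n$, with all $A_{ii}\le1$. Thus $\|A\|_\infty\le1$ on $\mathcal C$. For a polynomial $f$, $|f|$ is the sum of the absolute values of its coefficients.

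## 2. Sparse Decomposition

### 2.1. Minimum Cardinality

Given $A\in\mathcal C$ and $\epsilon>0$, let $\kappa(A,\epsilon)$ be the optimal value of
$$
\begin{array}{ll}
\text{minimize} & k\\
\text{subject to} & \big\|A-\sum_l x_lx_l^T\big\|_\infty\le\epsilon\\
& \mathbf{Card}(x_l)\le k\quad\text{for all } l,
\end{array}\tag{2.1}
$$
in the integer $k\ge1$ and finitely many vectors $x_l\in\mathbf R^n$.

Suppose a procedure subtracts $k$-sparse factors with nonnegative variances and eventually meets the stopping rule at level $\epsilon$. Then $k\ge\kappa(A,\epsilon)$, so lower bounds on $\kappa$ apply to every such procedure. Negative variances must be excluded, since every symmetric matrix is a signed sum of 2-sparse factors. Our upper bounds are attained by the algorithm of section 4, and we make no termination claim for the deflation scheme of [1].

### 2.2. The Worst Case

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for $0<\epsilon\le1/100$ and $\Lambda\ge1/\epsilon$,*
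$$
\Lambda^{c/\sqrt\epsilon}\ \le\ \sup\{\kappa(A,\epsilon): A\in\mathcal C,\ \lambda_{\max}(A)\le\Lambda\}\ \le\ \Lambda^{C/\sqrt\epsilon}.
$$

No sparsity is assumed of $A$ or of its eigenvectors. The upper bound is a special case of Theorem 3.1 below, and the lower bound is proved in section 5.2.

For $\Lambda<1/\epsilon$ we still obtain a dimension-free bound, but we have not determined its exact order. At $\Lambda=1$, our results place the supremum between $\exp(c\epsilon^{-1/3})$ and $\exp(C\epsilon^{-1/2}\log(1/\epsilon))$ for small $\epsilon$.

## 3. A Robustness Characterization

A large eigenvalue is harmless if a small change in the coefficients removes it. We therefore turn to the dual of the penalized relaxation in [1],
$$
\phi(A,\rho)=\min\{\lambda_{\max}(A+U):\ U=U^T,\ \|U\|_\infty\le\rho\}.
$$
Although $U$ is interpreted as noise on a covariance matrix, $A+U$ may be indefinite. We compare $\phi$ with
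$$
\phi_+(A,\rho)=\min\{\lambda_{\max}(A+U):\ U=U^T,\ \|U\|_\infty\le\rho,\ A+U\succeq0\}.
$$
Both are semidefinite programs, and both are nonincreasing in $\rho$.

If $\mathbf{Card}(x)\le k$, then $xx^T\preceq k\,\mathrm{diag}(x_1^2,\dots,x_n^2)$ by the Cauchy–Schwarz inequality. Summing over the factors in (2.1) gives the necessary condition
$$
\phi(A,\epsilon)\le\phi_+(A,\epsilon)\le(1+\epsilon)\,\kappa(A,\epsilon).\tag{3.1}
$$
Our main result is a converse.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For $0<\epsilon\le1/2$ and $\Lambda\ge1$, there is an integer $k\le(\Lambda/\epsilon)^{C_0/\sqrt\epsilon}$ such that every $A\in\mathcal C$ with $\phi(A,1/k)\le\Lambda$ satisfies $\kappa(A,\epsilon)\le k$. Given $A$, $\Lambda$ and $\epsilon$, the factors can be computed in a number of real arithmetic operations polynomial in $n$ and $1/\epsilon$.*

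It follows that $\phi_+$ characterizes when the decomposition can stop.

**Corollary 3.2.** *Let $A\in\mathcal C$, $0<\epsilon\le1/2$ and $\Lambda=\max\{1,\phi_+(A,\epsilon)\}$. Then*
$$
\kappa(A,\epsilon)\ge\frac{\Lambda}{1+\epsilon}\qquad\text{and}\qquad\kappa(A,3\epsilon)\le(\Lambda/\epsilon)^{C_0/\sqrt\epsilon}.
$$

*Proof.* The first bound follows from (3.1) and $\kappa\ge1$. For the second, let $Y=A+U$ attain $\phi_+(A,\epsilon)$. Then $Y/(1+\epsilon)$ belongs to $\mathcal C$, is within $2\epsilon$ of $A$ componentwise, and has largest eigenvalue at most $\Lambda$. Apply Theorem 3.1 to it. ∎

The corollary changes the noise level by a factor of three. Theorem 3.1, which uses $\phi$, needs a noise level exponentially small in $1/\sqrt\epsilon$. This cannot be avoided.

**Theorem 3.3.** *Let $0<\epsilon\le1/100$, $\Lambda\ge1/\epsilon$ and $\rho=\Lambda^{-1/(120\sqrt\epsilon)}$. Then $\phi_+(A,\epsilon)$, and hence $\kappa(A,\epsilon)$, is unbounded on $\{A\in\mathcal C:\phi(A,\rho)\le\Lambda\}$.*

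Thus, for $\Lambda\ge1/\epsilon$, the DSPCA bound $\phi(A,\rho)\le\Lambda$ guarantees a dimension-free decomposition when $\log(1/\rho)$ exceeds a large multiple of $\epsilon^{-1/2}\log\Lambda$. It gives no such guarantee below a small multiple. In the latter regime, the failure can be almost total.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that, for every integer $r\ge6$, there are correlation matrices $A$ of arbitrarily large size $n$ with*
$$
\phi(A,2^{-r})\le48r\qquad\text{and}\qquad\phi_+(A,c_0/r^2)\ge n^{1-5/r}.
$$
*Each row of $A$ has at most $48r4^r$ coefficients larger than $2^{-r}$ in absolute value.*

For large $r$ we have $2^{-r}\le c_0/r^2$. So even at a common noise level, the ratio $\phi_+/\phi$ can be $n^{1-o(1)}$. It never exceeds $n$ when $\rho<a=\|A\|_\infty$: we have $\phi\ge a-\rho$, while the choice $U=-(\rho/a)A$ gives $\phi_+\le n(a-\rho)$.

Thresholding is known to destroy positive semidefiniteness [15]. Theorem 3.4 shows that no method can repair this in general. Its matrices have boundedly many large coefficients per row, yet every nearby covariance matrix has an eigenvalue, and hence a row cardinality, of order at least $n^{1-5/r}$.

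## 4. Algorithm

In this section we prove Theorem 3.1. We first show that any linear test on which $A$ scores well is matched by a single sparse factor, and then average such factors. Set
$$
\delta=\frac{\epsilon}{44},\qquad\beta=\frac{4\Lambda}{\delta^2},\qquad w=\lceil\delta^{-1/2}\rceil,\qquad t=\lceil\delta^{-1/2}\log_2\beta\rceil,
$$
$$
L=\beta^w7^t,\qquad k=\lceil4L^4\rceil,\qquad\rho=1/k.
$$
Then $\log k=O(\epsilon^{-1/2}\log(\Lambda/\epsilon))$, as required. Also $\rho\le\delta^2/2$ and $\rho\le49^{-t}$. The hypothesis $\phi(A,\rho)\le\Lambda$ is used only through its consequence
$$
\langle A,X\rangle\le\Lambda\,\mathbf{Tr}X+\rho\|X\|_1\qquad\text{for all }X\succeq0.\tag{4.1}
$$

### 4.1. Finding a Sparse Factor

**Proposition 4.1.** *Let $F$ be symmetric, with $\|F\|_1=1$ and $\langle A,F\rangle>22\delta$. Then there is a vector $x$ with*
$$
\mathbf{Card}(x)\le k,\qquad\|x\|_2^2\le nk,\qquad x^TFx\ge1.
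$$

*Proof.* We proceed in four steps.

**Step 1: weights.** Join $i\ne j$ by an edge when $|A_{ij}|>\delta$. Suppose $i$ has $m$ neighbors. Let $z_j=\mathrm{sgn}(A_{ij})$ on these neighbors and $z_j=0$ elsewhere. By Cauchy–Schwarz and (4.1),
$$
\delta^2m^2\le(z^TAe_i)^2\le z^TAz\le\Lambda m+\rho m^2 .
$$
Hence $m\le2\Lambda/\delta^2=\beta/2$.

Let $\mathrm{dist}$ be the distance in this graph, with $\beta^{-\infty}=0$, and define
$$
r_i=\frac1n+\sum_j|F_{ij}|,\qquad d_i=\sum_j\beta^{-\mathrm{dist}(i,j)}r_j,\qquad h_i=\lfloor\log_\beta d_i\rfloor .
$$
We have $d_i\ge r_i$. At most $(\beta/2)^s$ vertices lie at distance $s$ from a given one, so $\sum_id_i\le2\sum_ir_i=4$. Adjacent vertices satisfy $d_i\le\beta d_j$, and therefore $|h_i-h_j|\le1$.

Put $D=\mathrm{diag}(d)$ and $M=D^{-1/2}FD^{-1/2}$. Then $\sum_j|M_{ij}|\sqrt{d_j}\le\sqrt{d_i}$ for every $i$. By Schur's test, $\|M_S\|_2\le1$ for every index set $S$. Iterating the inequality gives, for every polynomial $f$,
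$$
\sum_{j\in S}|f(M_S)_{ij}|\sqrt{d_j}\le|f|\sqrt{d_i},\qquad i\in S.\tag{4.2}
$$

**Step 2: localization.** We next pass to a set on which the weights are comparable. For integers $u$, let
$$
\chi(u)=Z^{-1/2}\max\{w-|u|,0\},\qquad Z=w(2w^2+1)/3,
$$
so that $\sum_u\chi(u)^2=1$. For each integer $\tau$, let $G_\tau=\mathrm{diag}(\chi(h_i-\tau))$. The numbers
$$
K_{ij}=\sum_\tau\chi(h_i-\tau)\chi(h_j-\tau)
$$
lie in $[0,1]$. If $|h_i-h_j|\le1$, then
$$
1-K_{ij}=\tfrac12\sum_\tau\big(\chi(h_i-\tau)-\chi(h_j-\tau)\big)^2\le w/Z\le2\delta .
$$
For all other pairs, $|A_{ij}|\le\delta$. Thus $|A_{ij}|(1-K_{ij})\le2\delta$ for all $i,j$, and
$$
\sum_\tau\langle A,G_\tau FG_\tau\rangle\ge\langle A,F\rangle-2\delta>20\delta\ge5\delta\sum_\tau\mathbf{Tr}(G_\tau^2D).
$$
Choose $\tau$ with $\langle A,G_\tau FG_\tau\rangle>5\delta\,\mathbf{Tr}(G_\tau^2D)$, and let $S=\{i:|h_i-\tau|<w\}$. For $i\in S$, put
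$$
g_i=\chi(h_i-\tau)\big/\sqrt{\mathbf{Tr}(G_\tau^2D)},\qquad\omega_i=g_i^2d_i,
$$
and let $\Omega=\mathrm{diag}(\omega)$. Then
$$
\mathbf{Tr}\,\Omega=1,\qquad\langle A_S,\Omega^{1/2}M_S\Omega^{1/2}\rangle>5\delta,\qquad d_i\le\beta^{2w}d_j\ \ (i,j\in S).\tag{4.3}
$$

**Step 3: filtering.** Let $T_t$ be the Chebyshev polynomial of degree $t$, and put
$$
p(s)=T_t\Big(\frac{2s+1-\delta}{1+\delta}\Big).
$$
The inner affine map has coefficient norm at most 3, so the Chebyshev recurrence gives $|p|\le7^t$. Moreover, $p(s)^2\le1$ on $[-1,\delta]$, and $p^2$ is convex on $[\delta,\infty)$ with $p(\delta)=1$. Finally,
$$
p(2\delta)\ge T_t(1+\delta)\ge\tfrac12(1+\sqrt\delta)^t\ge\tfrac12\,2^{t\sqrt\delta}\ge\beta/2 .
$$
So $p(2\delta)^2\ge1+\beta$, and convexity gives $p(s)^2\ge\beta(s-\delta)/\delta$ for $s\ge2\delta$. Consequently, for all $s\in[-1,1]$,
$$
s\le2\delta+\frac\delta\beta\,p(s)^2\qquad\text{and}\qquad s\,p(s)^2\ge\delta\,p(s)^2-2.\tag{4.4}
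$$

Let $X=\Omega^{1/2}p(M_S)^2\Omega^{1/2}\succeq0$. Using $g_ig_j\le(g_i^2+g_j^2)/2$, symmetry and (4.2), we get
$$
\|X\|_1\le\sum_{i\in S}g_i^2\sqrt{d_i}\sum_{j\in S}\big|(p(M_S)^2)_{ij}\big|\sqrt{d_j}\le49^t .
$$
The first inequality in (4.4) gives $\Omega^{1/2}M_S\Omega^{1/2}\preceq2\delta\,\Omega+(\delta/\beta)X$. Take the inner product with $A_S\succeq0$, and use $A_{ii}\le1$, (4.1) and (4.3):
$$
5\delta<2\delta+\frac\delta\beta\,(\Lambda\,\mathbf{Tr}X+1).
$$
Hence $\mathbf{Tr}X\ge2\beta/\Lambda=8/\delta^2$.

Now put $v_i=p(M_S)e_i$, so that $\mathbf{Tr}X=\sum_i\omega_i\|v_i\|_2^2$. The second inequality in (4.4) gives
$$
\sum_{i\in S}\omega_i\,v_i^TM_Sv_i\ge\delta\,\mathbf{Tr}X-2\ge2 .
$$
So one of these vectors, say $v$, satisfies $v^TM_Sv\ge2$.

**Step 4: truncation.** By (4.2) and (4.3), $\|v\|_2\le\|v\|_1\le\beta^w7^t=L$. Let $\hat v$ retain the $k$ largest coefficients of $v$ in absolute value. Each discarded coefficient is at most $L/k$ in absolute value, so $\|v-\hat v\|_2\le L/\sqrt k$. Since $\|M_S\|_2\le1$,
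$$
\hat v^TM_S\hat v\ge2-2L^2/\sqrt k\ge1 .
$$
Extend $\hat v$ by zeros and take $x=D^{-1/2}\hat v$. Then $x^TFx\ge1$. Since $d_i\ge1/n$, we also have $\|x\|_2^2\le nL^2\le nk$. ∎

### 4.2. Averaging the Factors

Let $\eta=\epsilon/2=22\delta$, and start from $m=0$ and $R_0=0$.

**Repeat:**

1. Soft-threshold $R_m$ at level $m\eta$, that is, set $(F_m)_{ij}=\mathrm{sgn}((R_m)_{ij})\max\{|(R_m)_{ij}|-m\eta,0\}$.
2. If $\langle A,F_m\rangle\le\eta\|F_m\|_1$, set $x_{m+1}=0$. Otherwise, obtain $x_{m+1}$ from Proposition 4.1 applied to $F_m/\|F_m\|_1$.
3. Set $R_{m+1}=R_m+A-x_{m+1}x_{m+1}^T$ and increase $m$ by one.

**Until** $\|R_m\|_\infty\le m\epsilon$.

Since $R_m/m=A-\frac1m\sum_{l\le m}x_lx_l^T$, the vectors $x_l/\sqrt m$ are feasible for (2.1) at termination.

**Termination.** The number $\|F_m\|_F$ is the Frobenius distance from $R_m$ to the box $\{U:\|U\|_\infty\le m\eta\}$. The matrix $R_m-F_m+\eta\,\mathrm{sgn}(F_m)$ lies in the next box. Therefore
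$$
\|F_{m+1}\|_F\le\|F_m+W\|_F,\qquad\text{where } W=A-x_{m+1}x_{m+1}^T-\eta\,\mathrm{sgn}(F_m).
$$
In both cases of step 2 we have $\langle W,F_m\rangle\le0$. In the second case, this holds because $x_{m+1}^TF_mx_{m+1}\ge\|F_m\|_1\ge\langle A,F_m\rangle$. Also $\|W\|_F\le3nk$. By induction, $\|F_m\|_F^2\le9n^2k^2m$, and so
$$
\|R_m/m\|_\infty\le\eta+3nk/\sqrt m .
$$
The algorithm thus stops within $\lceil(6nk/\epsilon)^2\rceil$ iterations.

**Complexity.** If $k\ge n$, a Cholesky factorization of $A$ already solves the problem. Otherwise $t,w\le k<n$. The vector in Proposition 4.1 is then found by trying the at most $2wn^2$ pairs $(\tau,i)$ with $i\in S$, each at the cost of $t$ matrix-vector products. The total work is polynomial in $n$ and $1/\epsilon$. This proves Theorem 3.1. ∎

**Number of factors.** The output $Y=\sum_lx_lx_l^T$ can be shortened. By the theorem of Batson, Spielman and Srivastava [4], a nonnegative reweighting $Y'$ of $O(n/\epsilon^2)$ of its terms satisfies $(1-\epsilon)Y\preceq Y'\preceq(1+\epsilon)Y$. Then $|Y'_{ij}-Y_{ij}|\le\epsilon\sqrt{Y_{ii}Y_{jj}}$. So $O(n/\epsilon^2)$ factors of the same cardinality suffice at noise level $3\epsilon$.

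## 5. Examples & Lower Bounds

All our examples describe one white noise vector in many orthonormal bases. Neighboring bases are so strongly correlated that any nearby covariance matrix must keep them aligned. Distant bases have only very small correlations, so a sparse factor cannot align them.

### 5.1. Chains of Bases

For a binary matrix $Q\in\mathbf F_2^{n_1\times n_2}$, put $N=2^{n_1+n_2}$. Define an $N\times N$ matrix, with rows and columns indexed by $\mathbf F_2^{n_1}\times\mathbf F_2^{n_2}$, by
$$
(B_Q)_{(a,b),(y,z)}=N^{-1/2}(-1)^{y^TQz+a^Ty+b^Tz}.
$$
This is a Walsh–Hadamard matrix with the signs of some columns changed, so it is orthogonal.

Suppose $Q+Q'$ has rank $s$ over $\mathbf F_2$. Summing first over $y$ shows that an entry of $B_QB_{Q'}^T$ equals $2^{-n_2}$ times a character sum over $\{z:(Q+Q')z=a+a'\}$. This set is empty or is an affine subspace of codimension $s$. Hence every entry is $0$ or $\pm2^{-s}$. Since the rows have unit norm,
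$$
\text{each row of }B_QB_{Q'}^T\text{ has }4^s\text{ nonzero entries, all of absolute value }2^{-s}.\tag{5.1}
$$

Now take a graph $\Gamma$ with vertex set $V$, and an integer $\ell\ge1$. Assign a binary matrix $Q_v$ to each vertex. Assign to each edge $uv$ a *chain* of $\ell$ steps from $Q_u$ to $Q_v$, in which consecutive matrices differ by a matrix of rank at most one. Let $\mathcal L$ be the list consisting of the $Q_v$ and the $\ell-1$ interior matrices of each chain. Let $A$ be the matrix with blocks
$$
A_{\alpha\alpha'}=B_\alpha B_{\alpha'}^T,\qquad\alpha,\alpha'\in\mathcal L .
$$
It is a correlation matrix of size $n=N|\mathcal L|$. Since $\sum_\alpha B_\alpha^TB_\alpha=|\mathcal L|\,I$, we have $\lambda_{\max}(A)=|\mathcal L|$.

**Lemma 5.1.** *Let $Y\succeq0$ satisfy $\|Y-A\|_\infty\le\epsilon$, and put $\bar Y_{uv}=\langle Y_{uv},A_{uv}\rangle/N$ for $u,v\in V$. Then $\lambda_{\max}(\bar Y)\le\lambda_{\max}(Y)$, and $\bar Y$ is the Gram matrix of vectors $y_v$ satisfying*
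$$
\big|\,\|y_v\|_2^2-1\big|\le\epsilon\quad(v\in V),\qquad\|y_u-y_v\|_2^2\le6\epsilon\ell^2\quad(uv\text{ an edge}).
$$

*Proof.* Define $\bar Y$ by the same formula on all of $\mathcal L$. Given $\xi\in\mathbf R^{\mathcal L}$, stack the blocks $\xi_\alpha B_\alpha$ into a matrix $H$. Then $\xi^T\bar Y\xi=\mathbf{Tr}(H^TYH)/N$ and $\|H\|_F^2=N\|\xi\|_2^2$. Hence $0\preceq\bar Y\preceq\lambda_{\max}(Y)I$.

By (5.1), $|\bar Y_{\alpha\alpha'}-1|\le2^s\epsilon$ when the two binary matrices differ by rank $s$. The case $s=0$ gives the bound on the norms. The cases $s\le1$ show that consecutive vectors in a chain are at squared distance at most $6\epsilon$. Apply the triangle inequality along the chain. ∎

In the next two subsections, $\Gamma$ is a subgraph of a cube $\{0,1\}^d$ and
$$
Q_u=\mathrm{diag}(u_1I_\ell,\dots,u_dI_\ell).\tag{5.2}
$$
The chain on an edge changes the $\ell$ relevant diagonal entries one at a time. Vertices at Hamming distance $h$ then have matrices differing by rank $\ell h$. For $\epsilon\le1/100$ and $\Lambda\ge1/\epsilon$, we choose $\ell=\lfloor1/(10\sqrt\epsilon)\rfloor$, so that
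$$
\epsilon\ell^2\le\frac1{100},\qquad\frac1{20\sqrt\epsilon}\le\ell\le\frac{\sqrt\Lambda}{10}.\tag{5.3}
$$

### 5.2. Cardinality versus Largest Eigenvalue

Here we prove the lower bound in Theorem 2.1. Let $\Gamma$ be the whole cube, so that
$$
|\mathcal L|=2^d+d2^{d-1}(\ell-1)\le\ell4^d .
$$
Suppose $Y=\sum_xxx^T$ is a sum of $k$-sparse factors with $\|Y-A\|_\infty\le\epsilon$. We test $\bar Y$ against the matrix
$$
P_{uv}=(3/4)^{d-h}(1/4)^h,
$$
where $h$ is the Hamming distance between $u$ and $v$.

We first bound $\langle P,\bar Y\rangle$ from below. The normalized Walsh vector $f_\sigma$, for $\sigma\subseteq\{1,\dots,d\}$, is an eigenvector of $P$ with eigenvalue $2^{-|\sigma|}$. It is also an eigenvector of the Laplacian of the cube, with eigenvalue $2|\sigma|$. The numbers $\pi_\sigma=f_\sigma^T\bar Yf_\sigma/\mathbf{Tr}\bar Y$ form a probability distribution. By Lemma 5.1,
$$
\sum_\sigma\pi_\sigma|\sigma|=\frac{\sum_{\text{edges }uv}\|y_u-y_v\|_2^2}{2\,\mathbf{Tr}\bar Y}\le\frac{d2^{d-1}\cdot6\epsilon\ell^2}{2(1-\epsilon)2^d}\le\frac d{50}.
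$$
Jensen's inequality gives $\langle P,\bar Y\rangle\ge2^{-d/50}\,\mathbf{Tr}\bar Y$.

For the opposite bound, let $x_u$ be the block of a factor $x$ at the vertex $u$. The matrix $A_{uv}$ is orthogonal, and its entries are at most $2^{-\ell h}$ in absolute value. Since $\|x_u\|_1\le\sqrt k\,\|x_u\|_2$,
$$
|x_u^TA_{uv}x_v|\le\min\{1,k2^{-\ell h}\}\,\|x_u\|_2\|x_v\|_2\le k^{1/\ell}2^{-h}\|x_u\|_2\|x_v\|_2 .
$$
The symmetric matrix with entries $P_{uv}2^{-h}$ has row sums $(7/8)^d$. Summing over $u$, $v$ and the factors, we obtain
$$
\langle P,\bar Y\rangle\le k^{1/\ell}(7/8)^d\,\mathbf{Tr}\bar Y .
$$
As $\log_2(8/7)-1/50>1/6$, the two bounds together give
$$
\kappa(A,\epsilon)\ge2^{d\ell/6}.\tag{5.4}
$$

Take $d=\lceil\frac14\log_2\Lambda\rceil$. By (5.3), $\lambda_{\max}(A)\le4\ell\sqrt\Lambda\le\Lambda$ and $\kappa(A,\epsilon)\ge\Lambda^{1/(480\sqrt\epsilon)}$. This completes the proof of Theorem 2.1. ∎

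For the remark on $\Lambda=1$ in section 2.2, take $d=1$ and $\epsilon=1/(100\ell^2)$ in (5.4). The matrix $A/(\ell+1)$ has largest eigenvalue one, and it requires cardinality $2^{\ell/6}$ at noise level $1/(100\ell^2(\ell+1))$.

### 5.3. The Noise Threshold

We now prove Theorem 3.3. We use the homology covers of [3], which embed in a cube while looking locally like trees. Their failure of property A is the qualitative source of the unboundedness. The chains supply the sharp relation between $\rho$ and $\epsilon$.

Let $b=\lfloor\frac12\log_2\Lambda\rfloor$. Take a cubic graph $\Gamma_0$ of girth $g>b$, with a root $o$. Such graphs exist for arbitrarily large $g$ [16]. View edge sets of $\Gamma_0$ as points of a cube. Let $V$ consist of the edge sets $z$ whose boundary modulo 2 is $e_o+e_u$ for some vertex $u=u(z)$, where $u=o$ is allowed. Join $z$ to the three sets obtained by toggling one edge at $u(z)$. The resulting graph $\Gamma$ covers $\Gamma_0$ through the map $z\mapsto u(z)$, so it is cubic and has girth at least $g$.

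Suppose $z,z'\in V$ are at Hamming distance at most $b$. Then $z+z'$ is a forest with boundary $e_{u(z)}+e_{u(z')}$, so it is empty or a path starting at $u(z)$. Hence at most $3\cdot2^b$ vertices of $\Gamma$ lie within Hamming distance $b$ of a given one.

Form $A$ from $\Gamma$ using (5.2). Say that each vertex *owns* its matrix, and assign each interior matrix of a chain to one endpoint of its edge. Each vertex owns at most $3\ell$ matrices, and each of these differs from its own by rank at most $\ell$.

Set to zero all blocks of $A$ whose two owners are at Hamming distance more than $b$. The corresponding binary matrices differ by rank at least $(b-1)\ell$. We have $b-1\ge\frac16\log_2\Lambda$ because $\Lambda\ge100$. So, by (5.1) and (5.3), each coefficient changes by at most
$$
2^{-(b-1)\ell}\le\Lambda^{-1/(120\sqrt\epsilon)}=\rho .
$$
Each block row of the remaining symmetric matrix has at most $9\ell2^b\le\Lambda$ nonzero blocks, all orthogonal. Thus $\phi(A,\rho)\le\Lambda$.

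On the other hand, let $Y\succeq0$ satisfy $\|Y-A\|_\infty\le\epsilon$, and let $P$ be the random walk matrix of $\Gamma$. Lemma 5.1 gives
$$
\langle I-P,\bar Y\rangle=\frac13\sum_{\text{edges }uv}\|y_u-y_v\|_2^2\le3\epsilon\ell^2|V|.\tag{5.5}
$$
Since $\mathbf{Tr}\bar Y\ge0.99|V|$, it follows that $\langle P,\bar Y\rangle\ge0.96\,\mathbf{Tr}\bar Y$. Jensen's inequality in an eigenbasis of $P$ then yields, for every integer $j\ge1$,
$$
0.99\cdot0.96^{2j}\,|V|\le\langle P^{2j},\bar Y\rangle\le\lambda_{\max}(Y)\,\mathbf{Tr}P^{2j}.
$$
For $2j<g$, the return probability of the walk after $2j$ steps equals that on the infinite cubic tree. By Kesten's bound [18], this is at most $(2\sqrt2/3)^{2j}\le0.95^{2j}$. Therefore
$$
\phi_+(A,\epsilon)\ge0.99\,(0.96/0.95)^{2j}\qquad\text{whenever }2j<g .
$$
Letting $g\to\infty$ proves Theorem 3.3. ∎

### 5.4. Cardinality versus Problem Size

Finally, we prove Theorem 3.4. There is an absolute constant $0<\gamma\le1$ such that, on every sufficiently large even number of vertices, some cubic graph has a random walk matrix $P$ with second eigenvalue at most $1-\gamma$ [16]. Let $q$ be a large multiple of 4, and take such a graph with $|V|=2^{rq/4}$.

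Put $\ell=4r$, and choose the $Q_v\in\mathbf F_2^{4r\times q}$ independently and uniformly. The chain from $Q_u$ to $Q_v$ replaces the rows of $Q_u$ by those of $Q_v$, one at a time. Each matrix in the list is owned by an endpoint that supplies at least $2r$ of its rows. Each vertex owns at most $12r$ matrices.

Consider two matrices whose owners $u$ and $v$ are distinct and nonadjacent. The first contains $2r$ rows of $Q_u$, and the second does not depend on $Q_u$. Their difference therefore contains $2r$ independent uniform rows. It has rank at most $r$ with probability at most
$$
\binom{2r}{r}2^{r(r-q)}.
$$
There are at most $144r^22^{rq/2}$ such pairs. For large $q$, we can thus fix the $Q_v$ so that all these differences have rank greater than $r$.

By (5.1), all coefficients in the corresponding blocks of $A$ are smaller than $2^{-r}$ in absolute value. Deleting these blocks leaves at most $48r$ orthogonal blocks in each block row. This proves $\phi(A,2^{-r})\le48r$. By (5.1) again, each remaining block contributes at most $4^r$ coefficients per row that exceed $2^{-r}$ in absolute value.

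Now let $\epsilon=\gamma/(200r^2)$, and let $Y\succeq0$ satisfy $\|Y-A\|_\infty\le\epsilon$. The spectral gap gives
$$
I-\mathbf 1\mathbf 1^T/|V|\preceq(I-P)/\gamma .
$$
The estimate (5.5) holds for any cubic graph, so
$$
\lambda_{\max}(Y)\ge\frac{\mathbf 1^T\bar Y\mathbf 1}{|V|}\ge\Big(1-\epsilon-\frac{48\epsilon r^2}{\gamma}\Big)|V|\ge\frac{|V|}2 .
$$
The size of $A$ satisfies
$$
n\le12r\,|V|\,2^{4r+q}=12r\,16^r\,|V|^{1+4/r}.
$$
Since $(1+4/r)(1-5/r)<1$, we have $|V|/2\ge n^{1-5/r}$ for all large $q$. This proves Theorem 3.4 with $c_0=\gamma/200$. ∎
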